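\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\LinesNumbered\DontPrintSemicolon
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}\enspace}
\title{Optimal Interval Regret for Online Portfolios\\ by Lossless Pruning of Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online portfolio selection with $d$ assets and arbitrary nonnegative returns $a_t$, evaluated on every interval of a horizon $T$. One deterministic learner satisfies
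\[
 \max_{I\subseteq[T]}\ \max_{u}\ \sum_{t\in I}\log\frac{\langle a_t,u\rangle}{\langle a_t,x_t\rangle}\le Cd\log(dT),
\]
with time per round and memory polynomial in $d$ and $\log T$. The order of the regret is optimal, and no gradient bound is assumed. The result comes from a reduction for arbitrary exp-concave losses. Restarting a learner with static regret $R$ on every round gives regret $R(n)+\log T+O(1)$ on intervals of length $n$. Known ways of keeping polylogarithmically many restarts multiply this guarantee by an unbounded factor. We choose the restarts from the data, keep $O(d^3\log^4(dT))$ of them, and obtain $R(n)+\log T+28$. The reduction therefore preserves sharp leading constants. It also yields efficient tracking of quantum states and of piecewise stationary Markov sources.
\end{abstract}

\section{Introduction}\label{sec:intro}
A portfolio that suits one market regime can be badly wrong for the next. An investor may therefore wish to compete, on each stretch of time, with the constant rebalanced portfolio that was best for that stretch. The standard method launches a fresh copy of a static learner on every round and spreads wealth over the copies. Its regret is optimal, but the number of copies grows with the horizon. Keeping only geometrically spaced copies restores efficiency, and the guarantee then charges the static regret once for every scale. Portfolios present a second obstacle. Their gradients are unbounded, so the usual quadratic summaries of the past are unavailable.

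On round $t$ the learner picks $x_t$ in the probability simplex of $\R^d$, sees a nonzero return vector $a_t\ge0$, and loses $\ell_t(x_t)=-\log\langle a_t,x_t\rangle$. For an interval $I\subseteq[T]$ and a portfolio $u$, put
\begin{equation}\label{eq:regret}
 \Reg_I(u)=\sum_{t\in I}[\ell_t(x_t)-\ell_t(u)],\qquad n=|I|,\qquad L=\log(5dT).
\end{equation}
For long horizons the optimal static regret has order $dL$ \cite{cover1991,ordentlich1998}. From a learner with static regret $R(n)$, the known reductions \cite{hazan2009,gyorgy2012,adamskiy2016} produce interval regret
\begin{equation}\label{eq:benchmark}
 R(n)+\log T+O(1)\ \text{ with $T$ copies},\qquad
 O\bigl((R(n)+\log T)\log T\bigr)\ \text{ with $O(\log T)$ copies}.
\end{equation}
We ask whether the first guarantee can be had at a cost that is polylogarithmic in $T$.

\paragraph{Main result and its significance.}
Theorem~\ref{thm:portfolio} gives a deterministic portfolio algorithm with
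\begin{equation}\label{eq:intro-main}
 \Reg_I(u)\le CdL\quad\text{for all $I,u$},\qquad\text{using $O(d^6L^6)$ operations per round}.
\end{equation}
To our knowledge, the best previous interval guarantee at a cost polylogarithmic in $T$ was $O(d^2L^3)$, and the order $dL$ required a cost polynomial in $T$; see Table~\ref{tab:comparison}. The constant and the exponent in \eqref{eq:intro-main} are large, and we make no claim of practicality.

The underlying reduction, Theorem~\ref{thm:reduction}, applies to any learner on any sequence of exp-concave losses. It keeps $O(d^3L^4)$ copies and guarantees
\begin{equation}\label{eq:intro-reduction}
 \Reg_I(u)\le R(n)+\log T+28.
\end{equation}
In fixed dimension, polylogarithmically many restarts are thus as good as all $T$ of them, up to an additive constant. Corollary~\ref{cor:sharp} shows that the coefficient of $\log T$ cannot be lowered.

\paragraph{Technical novelty: an ellipsoid that tolerates unbounded rounds.}
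Let $1+r_t(u)$ be the ratio of the comparator's return to the learner's, and call $\sum_{t\in I}\min\{r_t(u)^2,1\}$ the energy of $u$. We show that a comparator whose energy reaches a threshold of order $dL$ has fallen behind the learner, so only low-energy comparators matter. These can form a nonconvex set, because each may have many rounds with very large $r_t(u)$. We cap the factor by which one round can enlarge a Gram matrix. The resulting ellipsoid contains every low-energy comparator and depends monotonically on its starting time. It is wide in the direction of $r_t$ on only $\poly(d,L)$ rounds.

\paragraph{Technical novelty: one clock for all comparators.}
A start $s$ can be replaced by a later start $s'$ if no low-energy comparator gains much between them. Treating comparators separately would keep a number of starts exponential in $d$. We instead run projected gradient ascent inside the ellipsoid. Its gains define a scalar clock whose increments bound the gain of every comparator in the ellipsoid, on every subinterval. The master also invests in the ascent iterate, which prevents the clock from rising far. One start for each level of the clock then suffices.

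\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Optimal interval regret without gradient bounds.} Theorem~\ref{thm:portfolio} proves \eqref{eq:intro-main} and extends it to polytopes and density matrices. Corollary~\ref{cor:moving} treats switching and drifting portfolios.
\item \textbf{A lossless black-box reduction.} Theorem~\ref{thm:local} shows that every discarded start has a retained substitute. Theorem~\ref{thm:reduction} deduces \eqref{eq:intro-reduction}.
\item \textbf{Sharp constants.} Corollaries~\ref{cor:sharp} and~\ref{cor:coding} attain the minimax leading constant for portfolios with few restarts, and give efficient codes for piecewise stationary sources with memory.
\end{enumerate}

\section{Related Work}\label{sec:related}
\paragraph{Static portfolio selection.}
The universal portfolio \cite{cover1991,cover1996} has optimal regret and a randomized implementation in time polynomial in $d$ and $T$ \cite{kalai2002}. Online Newton Step (ONS) is fast but needs bounded gradients \cite{hazan2007}. The difficulty of having speed, optimal regret, and unrestricted gradients together is set out in \cite{vanerven2020}. The algorithms of \cite{luo2018,mhammedi2022,zimmert2022} remove the gradient bound with regret quadratic in $d$. Among them, BISONS \cite{zimmert2022} has regret $O(d^2L^2)$ and a cost that does not grow polynomially with $T$. VB-FTRL \cite{jezequel2022} has regret $O(dL)$, but it stores the whole history and takes $\widetilde O(d^2(T+d))$ time per round. It was extended to quantum states in \cite{tseng2023}. Appendix~\ref{app:aux} uses the volumetric regularizer and the one-step argument of \cite{jezequel2022}; our addition there is the compression of the history.

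\paragraph{Interval regret and switching.}
Switching portfolios appear in \cite{singer1997}. Mixtures over restart times were developed for piecewise stationary sources \cite{willems1996,shamir1999}, where a mixture with linear cost per symbol attains the lower bound of \cite{merhav1993}. Hazan and Seshadhri \cite{hazan2009} gave the general reduction for exp-concave losses and its pruned version. Finer pruning schedules lose a factor $O(1/\gamma)$ with about $T^\gamma$ copies \cite{gyorgy2012,zhang2018}, and coarser ones lose a power of $n$ with $O(\log\log T)$ copies \cite{lu2022}. All these schedules are fixed in advance. Recent universal methods assume bounded gradients and have interval regret $O(d\log n\log T)$ for exp-concave losses \cite{zhang2025}. The related objective of dynamic regret for such losses is studied in \cite{wang2026,li2026}.

\paragraph{Aggregation and pruning tools.}
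Our master uses the multi-rate multiplicative weights of \cite{gaillard2014}. Rows of large leverage are down-weighted in the corruption-robust bandit algorithm of \cite{he2022}, and \cite{aggarwal2026} caps the per-round multiplier of an interval master while its base learners keep the raw feedback. Update \eqref{eq:matrix} applies a cap of this kind to a matrix. We thin the resulting matrices by a smooth histogram \cite{braverman2007}, in the spectral form of \cite{braverman2020}. Paying for completed epochs with negative regret is a device of \cite{luo2018,zimmert2022}; here it occurs only in the analysis. Discarding dominated change points is familiar from offline segmentation \cite{killick2012}. The clock is what bounds the number of surviving starts on every sequence.

\begin{table}[t]
\centering\small
\caption{Regret on every interval for portfolios with $d\le T$ assets, where $L=\log(5dT)$. The earlier rows combine a static learner with one of the reductions in \eqref{eq:benchmark}. $G_\infty$ is a bound on the gradients.}
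\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Learner & Restarts kept & Interval regret & Time per round\\
\midrule
Universal portfolio \cite{cover1991,kalai2002} & all & $O(dL)$ & $\poly(d,T)$\\
VB-FTRL \cite{jezequel2022} & all & $O(dL)$ & $\widetilde O(d^2T^2)$\\
VB-FTRL \cite{jezequel2022} & geometric & $O(dL^2)$ & $\widetilde O(d^2T)$\\
ONS \cite{hazan2007} & geometric & $O(G_\infty dL^2)$ & $\poly(d,L)$\\
BISONS \cite{zimmert2022} & geometric & $O(d^2L^3)$ & $\poly(d,L)$\\
Theorem~\ref{thm:portfolio} & chosen from the data & $O(dL)$ & $O(d^6L^6)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup and Information Model}\label{sec:setup}
Let $d,T\ge2$, and let $\X\subset\R^d$ be a compact convex subset of a hyperplane $\{u:\langle\iota,u\rangle=1\}$. The learner knows $T$, a point $x^\circ\in\X$, and a number $\kappa\ge2$ such that
\begin{equation}\label{eq:domain}
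 \|u\|\le1,\qquad \|b\|\le\kappa\max_{v\in\X}|\langle b,v\rangle|,\qquad
 \langle a,u\rangle\le\kappa\langle a,x^\circ\rangle
\end{equation}
for all $u\in\X$, all $b\in\R^d$, and all $a$ with $\langle a,\cdot\rangle\ge0$ on $\X$. The simplex satisfies \eqref{eq:domain} with its center and $\kappa=d$. The $m\times m$ density matrices do so with $d=m^2$ and $\kappa=m$. Every convex body of dimension $d-1$ admits $\kappa=d$: lift it to a hyperplane, apply John's theorem to the convex hull of $\X\cup-\X$, and take the centroid as $x^\circ$. Write $\|u\|_H^2=u^\top Hu$ and
\[
 M=5\kappa T,\qquad L=\log M,\qquad \eta=1/32.
\]

Each loss $\ell_t:\X\to(-\infty,\infty]$ is such that $\exp(-\ell_t)$ is concave and not identically zero. An $\alpha$-exp-concave loss is brought to this form by multiplying it by $\alpha$. No Lipschitz condition is imposed. Our plays lie in the relative interior of $\X$, and after each play the learner obtains $g_t\in\partial\ell_t(x_t)$. Define the linear function
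\[
 r_t(u)=\langle b_t,u\rangle,\qquad b_t=\langle g_t,x_t\rangle\iota-g_t,
\]
which equals $\langle g_t,x_t-u\rangle$ on $\X$. Exp-concavity gives
\begin{equation}\label{eq:linearization}
 r_t(x_t)=0,\qquad r_t(u)\ge-1,\qquad \ell_t(x_t)-\ell_t(u)\le\log(1+r_t(u))\quad(u\in\X).
\end{equation}
The \emph{energy} of $u$ on $I$ and the \emph{score} $\varphi$ are
\begin{equation}\label{eq:energy}
 E_I(u)=\sum_{t\in I}\min\{r_t(u)^2,1\},\qquad
 \varphi(r)=\log(1+r)+\tfrac18\min\{r^2,1\}.
\end{equation}
For $r\ge-1$ the score obeys
\begin{equation}\label{eq:score}
 \varphi(r)\le r,\qquad \eta\varphi(r)\le\log(1+\eta r),\qquad
 \eta\varphi(r)\le\eta r-\eta^2r^2\ \text{ if }r\le2.
\end{equation}
Appendix~\ref{app:prelim} proves \eqref{eq:linearization} and \eqref{eq:score}. All guarantees below hold on every loss sequence, with $I$ and $u$ chosen in hindsight. Costs count operations on real numbers, including logarithms, square roots, and floors.

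\paragraph{Base and auxiliary learners.}
A \emph{base learner} plays in $\X$ and receives the losses themselves. From any starting round, its regret over the next $n$ rounds is at most a nondecreasing function $R(n)$.

An \emph{auxiliary learner of cost $\Gamma_0$} is given a budget $B\ge1$ and a starting round $s$. It plays $y_t\in\X$ and then receives a linear function $r_t$ with $-1\le r_t\le M-1$ on $\X$. For every $e\in[s,T]$ it must guarantee
\begin{equation}\label{eq:aux}
 \eta\sum_{t=s}^e\varphi(r_t(u))\le\sum_{t=s}^e\log(1+\eta r_t(y_t))+\Gamma_0
 \qquad\text{whenever }u\in\X,\ E_{[s,e]}(u)\le B,
\end{equation}
where $\Gamma_0\ge0$ does not depend on $B$. By \eqref{eq:score}, any learner with static regret $\Gamma_0$ on the exp-concave losses $-\log(1+\eta r_t)$ qualifies. A base learner for all exp-concave losses can therefore serve as its own auxiliary learner. Continuous exponential weights gives $\Gamma_0=d(1+\log(T+1))$ on every domain \cite{hazan2007}. The restriction on the energy in \eqref{eq:aux} permits an efficient choice.

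\begin{proposition}[Efficient auxiliary learner]\label{prop:aux}
Let $\X=\{u:\langle\iota,u\rangle=1,\ \Sigma(u)\succeq0\}$, where $\Sigma$ is a given linear map into the $m\times m$ Hermitian matrices and $\Sigma(x^\circ)\succ0$. There is a deterministic auxiliary learner of cost $\Gamma_0=(1200m+15d)L$ whose time per round and memory are polynomial in $d,m,B,L$. On the simplex they are $O(Bd^3L^2)$ and $O(Bd^2L)$.
\end{proposition}
Appendix~\ref{app:aux} contains the construction and the proof. A polytope with $m$ facets corresponds to a diagonal $\Sigma$.

\section{Algorithm and Interval Guarantees}\label{sec:algorithm}
\subsection{The pruned master}
Fix a resolution $\Delta\ge1$, and set
\begin{equation}\label{eq:constants}
 \Gamma=25+\Delta+32\bigl(\Gamma_0+\log(5T)\bigr),\qquad B=8\Gamma+1.
\end{equation}
The master keeps a list of accounts. Account $i$ has wealth $W_i\ge0$, a proposed point $y_i\in\X$, and a fixed rate $\lambda_i\in(0,1]$. The play and the update are
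\begin{equation}\label{eq:master}
 x_t=\frac{\sum_i\lambda_iW_iy_i}{\sum_i\lambda_iW_i},\qquad
 W_i\leftarrow W_i\bigl(1+\lambda_ir_t(y_i)\bigr).
\end{equation}
Each retained starting round owns one copy of the base learner and one of the auxiliary learner.

\emph{Monitors} decide which starts are retained. The monitor opened on round $c$ has a matrix $H_t=H_t^c$, equal to the identity at $t=c$, with
\begin{equation}\label{eq:matrix}
 w_t=b_t^\top H_t^{-1}b_t,\qquad \omega_t=\min\{w_t,1\},\qquad
 H_{t+1}=H_t+\frac{b_tb_t^\top}{B\max\{w_t,1\}}.
\end{equation}
We drop the superscript when $c$ is fixed. The sets $\K_t=\{u\in\X:\|u\|_{H_t}\le3\}$ decrease with $t$.

While it is \emph{active}, the monitor also keeps a \emph{probe} $y_t\in\X$ and a \emph{clock} $\Theta_t\in\R$, starting from $y_c=x^\circ$ and $\Theta_c=0$. After round $t$ it computes
\begin{align}
 \Theta_{t+1}&=\Theta_t+2\log\bigl(1+r_t(y_t)/2\bigr)+(L+41)\omega_t,\label{eq:clock}\\
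 v_t&=y_t+\mathbf 1\{w_t\le1\}H_t^{-1}b_t.\label{eq:probe}
\end{align}
It then projects $v_t$ approximately onto $\K_{t+1}$. The projection either returns $y_{t+1}\in\X$ with
\begin{equation}\label{eq:projection}
 \|y_{t+1}\|_{H_{t+1}}\le4,\qquad
 \|y_{t+1}-u\|_{H_{t+1}}^2\le\|v_t-u\|_{H_{t+1}}^2+1/T\quad(u\in\K_{t+1}),
\end{equation}
or correctly reports that $\K_{t+1}$ is empty. In the second case the monitor becomes inactive for good and keeps only its matrix. Appendix~\ref{app:prelim} implements this step.

During round $t$, an active monitor holds the \emph{stack}
\begin{equation}\label{eq:stack}
 \bigl\{s\in[c,t]:\ \lfloor\Theta_s/\Delta\rfloor<\lfloor\Theta_\tau/\Delta\rfloor\text{ for all }\tau\in(s,t]\bigr\}.
\end{equation}
We call $\lfloor\Theta_s/\Delta\rfloor$ the level of $s$. To update the stack, remove the entries whose level is at least that of $t+1$, and then add $t+1$.

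\begin{algorithm}[t]
\caption{Master with data-dependent pruning}\label{alg:master}
Start one permanent copy of the base learner, with wealth $1$ and rate $1$\;
\For{$t=1,\ldots,T$}{
 Retain start $t$: launch a base copy (rate $1$) and an auxiliary copy (rate $\eta$), each with wealth $1/T$\;
 Open the active monitor $t$, and give its probe an account of rate $1/2$\;
 Divide a deposit of $1/T$ equally among the probes of the active monitors\;
 Open, for this round only, an account at $x^\circ$ with wealth $1/T$ and rate $1$\;
 Play $x_t$, obtain $r_t$, update the wealths by \eqref{eq:master}, and update all copies\;
 Update every monitor's matrix, and every active monitor's clock, probe, and stack\;
 \While{three consecutive monitors $c<c'<c''$ have $\det H^c_{t+1}\le2\det H^{c''}_{t+1}$}{Delete monitor $c'$\;}
 Discard the probe accounts of deleted and inactive monitors\;
 Discard the two copies, and their accounts, of every start that is on no active monitor's stack\;
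}
\end{algorithm}

Algorithm~\ref{alg:master} lists the steps. The base copies are never inspected or modified. If no base learner is supplied, their accounts are omitted.

\subsection{Ellipsoid inequalities and the local theorem}
\begin{lemma}[Wealth budget]\label{lem:wealth}
The total wealth never exceeds $5$. On every round, $-1\le r_t\le M-1$ on $\X$ and $\|b_t\|\le\kappa M$.
\end{lemma}
\begin{proof}
Wealths stay nonnegative by \eqref{eq:linearization}. Update \eqref{eq:master} changes their sum by $(\sum_i\lambda_iW_i)\,r_t(x_t)=0$. The deposits amount to $1$ initially and $4/T$ per round. The account at $x^\circ$ ends round $t$ with wealth $(1+r_t(x^\circ))/T\le5$. The third condition in \eqref{eq:domain}, with $a=\iota+b_t$, gives $1+r_t\le M$ on $\X$. The second condition then bounds $\|b_t\|$.
\end{proof}

The next lemma concerns recursion \eqref{eq:matrix} for any starting round, whether or not its monitor survives. It uses only the bound $\|b_t\|\le\kappa M$.

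\begin{lemma}[Capped ellipsoids]\label{lem:ellipsoid}
Fix $u\in\X$ and put $\rho^c_t=\max\{1,\|u\|_{H^c_t}^2\}$. Then $\rho_c^c=1$, and:
\begin{enumerate}
\item[(a)] $\rho^c_{t'}\le\rho^c_t\exp(E_{[t,t')}(u)/B)$ for $c\le t\le t'$.
\item[(b)] $H_t^c\succeq H_t^{c'}$ for $c\le c'\le t$.
\item[(c)] $H_{t+1}\preceq(1+\omega_t/B)H_t$, $\ \log\det H_t\le4dL$, and $\sum_{t=c}^T\omega_t\le8BdL$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $b_tb_t^\top\preceq w_tH_t$. This gives the first claim of (c), and also
\[
 \|u\|_{H_{t+1}}^2-\|u\|_{H_t}^2=\frac{r_t(u)^2}{B\max\{w_t,1\}}
 \le\frac{\min\{r_t(u)^2,\|u\|_{H_t}^2\}}B\le\frac{\rho_t}B\min\{r_t(u)^2,1\}.
\]
Iterating proves (a).

Claim (b) holds at $t=c'$. A larger matrix has a smaller $w_t$, so it adds a larger multiple of $b_tb_t^\top$. The order is therefore preserved.

All eigenvalues of $H_t$ are at most $1+T\kappa^2M^2\le M^4$, which bounds the determinant. Finally, $\det H_{t+1}/\det H_t=1+\omega_t/B$, and $\log(1+\omega_t/B)\ge\omega_t/(2B)$. Summing completes (c).
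\end{proof}

\begin{lemma}[Few monitors cover all intervals]\label{lem:cover}
At most $12dL+3$ monitors exist at any time. If $u\in\X$ and $E_{[s,e]}(u)\le B$, then some monitor $c\le s$ exists and is active throughout rounds $c,\ldots,e$, and $u\in\K^c_e$.
\end{lemma}
\begin{proof}
After the deletions of a round, the determinant falls by a factor greater than two at every second monitor. It lies in $[1,\exp(4dL)]$, so at most $12dL+2$ monitors remain. The next round opens one more.

Monitor $1$ is never deleted. Let $c$ be the latest monitor with $c\le s$ that exists during round $e$. If $c=s$, then $\rho_e^c\le\exp(1)$ by Lemma~\ref{lem:ellipsoid}(a).

Suppose that $c<s$. Monitor $e$ exists during round $e$, so $c$ has a successor $c''$, and $c''>s$. These two monitors became neighbors through a deletion at the end of some round $t<e$. At that moment $\det H^c_{t+1}\le2\det H^{c''}_{t+1}$. By Lemma~\ref{lem:ellipsoid}(b), the eigenvalues of $H^c_{t+1}$ relative to $H^{c''}_{t+1}$ are at least one. Their product is at most two, so $H^c_{t+1}\preceq2H^{c''}_{t+1}$. Applying part (a) to $c''$ before that moment, and to $c$ after it, gives
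\[
 \rho^c_e\le2\exp\bigl(E_{[c'',e)}(u)/B\bigr)\le2\exp(1)<9.
\]
In both cases $u\in\K_e^c$. The earlier sets $\K^c_t$ also contain $u$, so the monitor has stayed active.
\end{proof}

\begin{lemma}[Clock inequalities]\label{lem:clock}
Let monitor $c$ be active during round $s'$, and let $c\le s\le s'$. Then
\begin{align}
 \sum_{t=s}^{s'-1}\varphi(r_t(u))&\le\Theta_{s'}-\Theta_s+25\qquad\text{for all }u\in\K_{s'},\label{eq:clock-lower}\\
 \Theta_{s'}-\Theta_s&\le U:=2\log(5T^2)+8(L+41)BdL.\label{eq:clock-upper}
\end{align}
\end{lemma}
\begin{proof}
Fix $u\in\K_{s'}$ and $s\le t<s'$. Put $D_t=\|y_t-u\|_{H_t}^2$, so that $D_t\le49$. The step in \eqref{eq:probe} has $H_t$-norm at most one, and hence $\|v_t-u\|_{H_t}\le8$. Lemma~\ref{lem:ellipsoid}(c) and \eqref{eq:projection} give
\begin{equation}\label{eq:distance}
 D_{t+1}\le\|v_t-u\|_{H_t}^2+64\omega_t+1/T.
\end{equation}
We claim that
\begin{equation}\label{eq:clock-step}
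 \varphi(r_t(u))\le\Theta_{t+1}-\Theta_t+\frac{D_t-D_{t+1}}2+\frac1{2T}.
\end{equation}

If $w_t\le1$, then $\|v_t-u\|_{H_t}^2=D_t+2r_t(y_t)-2r_t(u)+\omega_t$. With \eqref{eq:score} and \eqref{eq:distance}, this yields
\[
 \varphi(r_t(u))\le r_t(u)\le r_t(y_t)+\frac{65}2\omega_t+\frac{D_t-D_{t+1}}2+\frac1{2T}.
\]
We have $r_t(y_t)^2\le w_t\|y_t\|_{H_t}^2\le16\omega_t$, and $z\le\log(1+z)+z^2$ for $z\ge-1/2$. Thus $r_t(y_t)\le2\log(1+r_t(y_t)/2)+8\omega_t$, and \eqref{eq:clock-step} follows.

If $w_t>1$, then $\omega_t=1$ and $v_t=y_t$. By \eqref{eq:clock} and \eqref{eq:distance}, the right side of \eqref{eq:clock-step} is at least $L+41-2\log2-32$. The left side is at most $L+1/8$ by Lemma~\ref{lem:wealth}.

Summing \eqref{eq:clock-step} proves \eqref{eq:clock-lower}. For \eqref{eq:clock-upper}, note that the probe has wealth at least $T^{-2}$ after the deposit of round $s$. Later deposits only increase its wealth, which never exceeds $5$. Hence $\prod_{t=s}^{s'-1}(1+r_t(y_t)/2)\le5T^2$. Lemma~\ref{lem:ellipsoid}(c) bounds the remaining terms of \eqref{eq:clock}.
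\end{proof}

\begin{theorem}[Every start has a retained substitute]\label{thm:local}
Algorithm~\ref{alg:master} retains $O(Bd^2L^3/\Delta)$ starts at any time. For every interval $[s,e]$ and every $u\in\X$ with $E_{[s,e]}(u)\le B$, some start $s'\in[s,e]$ is retained throughout rounds $s',\ldots,e$ and satisfies
\begin{equation}\label{eq:local}
 \sum_{t=s}^{s'-1}\varphi(r_t(u))\le25+\Delta.
\end{equation}
\end{theorem}
\begin{proof}
The levels on a stack are strictly increasing integers. By \eqref{eq:clock-upper}, a stack therefore has at most $U/\Delta+2$ entries. Multiplying by the number of monitors gives the count.

Take the monitor $c$ of Lemma~\ref{lem:cover}. Let $s'$ be the last round in $[s,e]$ at which its level attains the minimum over $[s,e]$. By \eqref{eq:stack}, $s'$ is on the stack of $c$ during each of the rounds $s',\ldots,e$. The level of $s'$ is at most that of $s$, so $\Theta_{s'}-\Theta_s\le\Delta$. Since $u\in\K_e\subseteq\K_{s'}$, inequality \eqref{eq:clock-lower} gives \eqref{eq:local}.
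\end{proof}
The substitute is found in one step, after the endpoint $e$ is known. A geometric schedule instead passes from one copy to the next about $\log n$ times, which is the source of the extra factor in \eqref{eq:benchmark}.

\subsection{Interval regret and changing portfolios}
\begin{theorem}[Lossless reduction]\label{thm:reduction}
For every interval $I$ of length $n$ and every $u\in\X$, Algorithm~\ref{alg:master} satisfies $\Reg_I(u)\le\Gamma$. With a base learner it also satisfies
\begin{equation}\label{eq:reduction}
 \Reg_I(u)\le R(n)+\log(5T)+25+\Delta,
\end{equation}
and $\Reg_I(u)\le R(n)+\log5$ when $I$ begins at round one. In particular, $\Delta=1$ and $\Gamma_0=O(dL)$ give \eqref{eq:intro-reduction} with $O(d^3L^4)$ copies.
\end{theorem}
\begin{proof}
Cut $I$ from left to right into maximal intervals $J$ with $E_J(u)\le B$. One round adds at most one unit of energy. Each piece is therefore nonempty, and every piece except the last has $E_J(u)>B-1=8\Gamma$.

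Fix a piece $J=[s,e]$, and take $s'$ from Theorem~\ref{thm:local}. The auxiliary copy launched at $s'$ starts with wealth $1/T$ and has wealth at most $5$ after round $e$. Since $E_{[s',e]}(u)\le B$, guarantee \eqref{eq:aux} gives
\[
 \sum_{t=s'}^e\varphi(r_t(u))\le32\bigl(\log(5T)+\Gamma_0\bigr).
\]
Adding \eqref{eq:local}, and using \eqref{eq:linearization} and \eqref{eq:energy}, we obtain
\[
 \Reg_J(u)\le\sum_{t\in J}\varphi(r_t(u))-E_J(u)/8\le\Gamma-E_J(u)/8.
\]
All pieces but the last thus have negative regret, and the last has regret at most $\Gamma$.

On the last piece we may use the base copy launched at $s'$ instead. Let $y_t$ be its plays. By \eqref{eq:linearization} and the wealth budget,
\[
 \sum_{t=s'}^e[\ell_t(x_t)-\ell_t(y_t)]\le\sum_{t=s'}^e\log(1+r_t(y_t))\le\log(5T).
\]
Its own regret to $u$ is at most $R(n)$, and \eqref{eq:local} bounds the regret on $[s,s')$. This proves \eqref{eq:reduction}. Comparing with the permanent copy, whose initial wealth is one, proves the bound for intervals that begin at round one.
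\end{proof}

\begin{theorem}[Efficient optimal interval regret]\label{thm:portfolio}
There is a deterministic portfolio algorithm such that, for all nonzero returns $a_t\ge0$, all intervals $I$, and all portfolios $u$,
\[
 \Reg_I(u)\le Cd\log(dT),
\]
with a universal constant $C$. It uses $O(d^6L^6)$ operations on each round and stores $O(d^5L^5)$ numbers.

More generally, on every domain of Proposition~\ref{prop:aux} and for all losses of Section~\ref{sec:setup}, the regret on every interval is $O((d+m)L)$, with one subgradient and $\poly(d,m,L)$ operations per round. For $m\times m$ density matrices and losses $-\log\tr(A_tu)$ with nonzero $A_t\succeq0$, this is $O(m^2\log(mT))$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:master} with $\Delta=dL$, no base learner, and the auxiliary learner of Proposition~\ref{prop:aux}. Then $\Gamma$ and $B$ are $O((d+m)L)$, and Theorem~\ref{thm:reduction} bounds the regret. The numbers of copies and monitors are polynomial in $d,m,L$, and so is the cost of each.

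On the simplex, $m=\kappa=d$ and there are $O(d^2L^3)$ copies. Each takes $O(d^4L^3)$ time and $O(d^3L^2)$ memory. The $O(dL)$ monitors take $O(d^4L)$ time each by Appendix~\ref{app:prelim}, apart from their stacks, whose total size is $O(d^2L^3)$.
\end{proof}

\begin{corollary}[Switching and drifting portfolios]\label{cor:moving}
On any interval $I$, the portfolio algorithm of Theorem~\ref{thm:portfolio} has regret $O(KdL)$ against every sequence of portfolios with $K$ constant segments. Against a sequence with total movement $P=\sum\|u_t-u_{t-1}\|_1$ within $I$, its regret is $O(dL+\sqrt{dLnP})$.
\end{corollary}
\begin{proof}
For the first claim, add the bounds of the segments. For the second, assume $P>0$ and cut $I$ into $\lceil n/k\rceil$ blocks of length at most $k$. On a block $J$ with movement $P_J$, the coordinatewise maximum $\bar u$ of the comparators has $\|\bar u\|_1\le1+P_J$. Hence $\ell_t(\bar u/\|\bar u\|_1)\le\ell_t(u_t)+P_J$ on $J$, and the total regret is at most $\lceil n/k\rceil\Gamma+kP$. Take $k=\lceil\sqrt{n\Gamma/P}\,\rceil$ and use $P\le2n$.
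\end{proof}

\section{The Statistical Cost of Unknown Change Points}\label{sec:price}
The order in Theorem~\ref{thm:portfolio} is already necessary on the single interval $[T]$. We recall the classical calculation \cite{ordentlich1998}, keeping the dependence on $d$.

When every $a_t$ is a coordinate vector, a deterministic learner is a probability distribution on $[d]^T$. Its worst-case regret is at least the logarithm of the sum, over all sequences, of the maximized likelihood. For $T\ge d$ there are $\binom{T-1}{d-1}\ge(T/d)^{d-1}$ vectors of positive counts. By Stirling's bounds and the AM--GM inequality, the sequences with any one such vector contribute at least $\exp(-d)(d/T)^{(d-1)/2}$. The regret is therefore at least $\frac{d-1}2\log(T/d)-d$. This has order $dL$ once $T$ exceeds both $d^2$ and a universal constant.

Unknown change points cost more. Merhav \cite{merhav1993} proved the following; see also \cite{shamir1999}. Fix an alphabet size $k$, a number of segments $K$, and $\varepsilon>0$. For large $T$, every distribution on $[k]^T$ has expected redundancy at least
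\begin{equation}\label{eq:merhav}
 (1-\varepsilon)\left[\frac{K(k-1)}2+K-1\right]\log T
\end{equation}
for some source that is stationary and memoryless on each of $K$ segments.

\begin{corollary}[The minimax constant with few restarts]\label{cor:sharp}
Fix $d$. Every deterministic portfolio algorithm has, on some sequence and interval, regret at least $(\frac{d+1}2-o(1))\log T$. Algorithm~\ref{alg:master} with $O(d^3L^4)$ copies of the Dirichlet$(1/2)$ universal portfolio has regret at most $\frac{d+1}2\log T+O_d(1)$ on every interval. In particular, the coefficient of $\log T$ in \eqref{eq:intro-reduction} cannot be reduced.
\end{corollary}
\begin{proof}
A learner with regret at most $V$ on every interval has redundancy at most $KV$ for $K$ segments. Apply \eqref{eq:merhav} with $k=d$, let $T\to\infty$, and then let $K\to\infty$ and $\varepsilon\to0$. For the upper bound, use Theorem~\ref{thm:reduction} with $\Delta=1$ and $R(n)=\frac{d-1}2\log(n+1)+\log2$ from \cite{cover1996}.
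\end{proof}
The value of the constant also follows from the unpruned reduction; the new part is the number of copies. Those copies are individually expensive. When the base learner is cheap, the whole algorithm is efficient with the sharp constant.

\begin{corollary}[Piecewise stationary sources with memory]\label{cor:coding}
Let each symbol from $[k]$, $k\ge2$, be preceded by a context from $[q]$ that is known to the coder, such as a fixed number of previous symbols. There is a sequential probability assignment with $\poly(q,k,\log T)$ time per symbol that has the following property. On every sequence and for every $K$, its logarithmic loss exceeds that of the best $K$-segment model, with one table of conditional probabilities per segment, by at most
\[
 \left[\frac{Kq(k-1)}2+K-1\right]\log T+O_{q,k}(K).
\]
\end{corollary}
\begin{proof}
The tables form a polytope of dimension $q(k-1)$ with $qk$ facets, and the likelihood of a symbol is linear in the table. Fix coordinates satisfying \eqref{eq:domain} with $\kappa=d$. As base learner use one Krichevsky--Trofimov estimator per context \cite{krichevsky1981}, for which $R(n)=\frac{q(k-1)}2\log n+O_{q,k}(1)$. Apply Theorem~\ref{thm:reduction} with $\Delta=1$ and Proposition~\ref{prop:aux} to each segment. The first segment does not pay the term $\log T$.
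\end{proof}

\section{Conclusions}\label{sec:conclusion}
For exp-concave losses, a number of restarts polynomial in $d$ and $\log T$ matches the guarantee of restarting on every round, up to an additive constant. A capped ellipsoid contains the comparators that matter, and a clock selects the starts that they need. For portfolios this gives optimal regret on every interval, with no gradient bound and with cost polylogarithmic in the horizon. We do not know whether the same regret is possible in $\widetilde O(d^2)$ time per round.

\appendices
\section{Preliminaries and projections}\label{app:prelim}
\subsection{Elementary inequalities}
For $u\in\X$ and $0<\xi\le1$, concavity of $\exp(-\ell_t)$ and the subgradient inequality give
\[
 1-\xi+\xi\exp\bigl(\ell_t(x_t)-\ell_t(u)\bigr)
 \le\exp\bigl(\ell_t(x_t)-\ell_t(x_t+\xi(u-x_t))\bigr)\le\exp(\xi r_t(u)).
\]
Letting $\xi\downarrow0$ yields $0\le\exp(\ell_t(x_t)-\ell_t(u))\le1+r_t(u)$, which proves \eqref{eq:linearization}.

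The identity $r-\log(1+r)=\int_0^r x/(1+x)\,dx$ shows that $r-\log(1+r)\ge\frac14\min\{r^2,1\}$. Thus $r-\varphi(r)\ge\frac18\min\{r^2,1\}$, and the right side is at least $\eta r^2$ on $[-1,2]$. This proves the first and third claims of \eqref{eq:score}. For $r\le2$ the second follows from the third, because $z-z^2\le\log(1+z)$ for $z\ge-1/2$. For $r\ge2$ it persists, since the derivative $\eta/(1+\eta r)$ of its right side exceeds the derivative $\eta/(1+r)$ of its left side.

Within its hyperplane, $\X$ contains the ball of radius $\kappa^{-2}$ about $x^\circ$. To see this, take a unit vector $b\perp\iota$ and put $b'=b-\langle b,x^\circ\rangle\iota$ and $h_\pm=\max_{u\in\X}\langle\pm b',u\rangle\ge0$. Since $\|b'\|\ge1$, the second condition in \eqref{eq:domain} gives $h_++h_-\ge1/\kappa$. The third, with $a=h_+\iota-b'$, gives $h_++h_-\le\kappa h_+$. Hence $h_+\ge\kappa^{-2}$ in every direction. Each play $x_t$ puts positive weight on $x^\circ$, so it lies in the relative interior, where $\ell_t$ is finite and has a subgradient.

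\subsection{The approximate projection}
Write $H=H_{t+1}$ and $v=v_t$. Since $H\preceq2H_t$, we have $\|v\|_H\le5\sqrt2<8$. Let $x^*$ minimize over $\X$ the function
\[
 f(x)=\|x-v\|_H^2+250\,(\|x\|_H-3)_+.
\]
Strong convexity gives $\|x-x^*\|_H^2\le f(x)-f(x^*)$ on $\X$.

Consider a convex body lying between balls whose radii have ratio $\varrho$, and a convex function on it with range of length $\Omega$. The ellipsoid method finds a feasible $\varepsilon$-minimizer in $O(d^2\log(\varrho\Omega/\varepsilon))$ iterations \cite[Section 2.2]{bubeck2015}. Each iteration uses one separation, one value and subgradient, and $O(d^2)$ operations. Here $\varrho\le2\kappa^2$ and $\Omega\le\poly(M)$. After $O(d^2L)$ iterations we therefore have $y\in\X$ with $\|y-x^*\|_H\le1/(15T)$. Return $y$ if $\|y\|_H\le4$, and otherwise report that $\K_{t+1}$ is empty.

Suppose that $u\in\K_{t+1}$. Then $0\le f(x^*)\le f(u)=\|u-v\|_H^2\le121$. It follows that $\|x^*\|_H\le3.5$, so $y$ is returned. It also follows that $\|x^*-u\|_H\le\min\{\|v-u\|_H,\,6.5\}$. Hence
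\[
 \|y-u\|_H^2\le\|v-u\|_H^2+\frac{14}{15T},
\]
which proves \eqref{eq:projection}. The cost on the simplex is $O(d^4L)$. On the domains of Proposition~\ref{prop:aux}, separation requires only a triangular factorization of $\Sigma(x)$.

\section{The auxiliary learner and proof of Proposition~\ref{prop:aux}}\label{app:aux}
\subsection{A volumetric learner with compressed history}
All derivatives are taken in orthonormal coordinates on the hyperplane of $\X$. The learner started at $s$ runs its own recursion \eqref{eq:matrix} with $c=s$. Put $z_t=\eta r_t$, so that $-\eta\le z_t\le\eta M$ on $\X$ and $\|\nabla z_t\|\le\eta\kappa M$. Define
\[
 F_t=-400\log\det\Sigma+\sum_{\tau=s}^{t-1}f_\tau,\qquad G_t=\nabla^2F_t,\qquad
 \Psi_t=F_t+2\log\det G_t.
\]
The learner plays a point $y_t$ with $\Psi_t(y_t)\le\min\Psi_t+M^{-6}$. After the round it sets
\begin{equation}\label{eq:surrogate}
 f_t=\begin{cases}
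 -\log(1+z_t),& w_t>1,\\
 -z_t+z_t^2,& w_t\le1\text{ and }z_t(y_t)\le1/3,\\
 -1/4,& w_t\le1\text{ and }z_t(y_t)>1/3.
 \end{cases}
\end{equation}
By Lemma~\ref{lem:ellipsoid}(c), the first case occurs at most $8BdL$ times, and only those rounds are stored. The remaining terms add up to one convex quadratic.

Suppose that $E_{[s,e]}(u)\le B$ and $t\le e$. If $w_t\le1$, Lemma~\ref{lem:ellipsoid}(a) gives $r_t(u)^2\le w_t\|u\|_{H_t}^2\le\exp(1)<4$. By \eqref{eq:score} and $z-z^2\le1/4$, all three cases then satisfy
\begin{equation}\label{eq:domination}
 \eta\varphi(r_t(u))\le-f_t(u).
\end{equation}

\subsection{Barrier inequalities}
Suppress $t$. We can write $F=Q-\log\det\Lambda$, where $Q$ is a convex quadratic and $\Lambda$ is affine and block diagonal. Its blocks are $400$ copies of $\Sigma$ and the stored scalars $1+z_\tau$. Thus $F$ is self-concordant on the relative interior of $\X$. With $x=\|h\|_{G(u)}$, the standard bounds \cite[Theorems 4.1.7 and 4.1.8]{nesterov2004} are
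\begin{equation}\label{eq:sc}
 x-\log(1+x)\le F(u+h)-F(u)-\langle\nabla F(u),h\rangle\le-x-\log(1-x),
\end{equation}
where the upper bound requires $x<1$. Its right side is at most $x^2$ for $x\le1/2$.

If $\|h\|_{G(u)}\le20$, then $\Sigma(u)^{-1/2}\Sigma(h)\Sigma(u)^{-1/2}$ has Frobenius norm at most one, so $u\pm h\in\X$. Since $\X$ lies in the unit ball and $z_t\ge-\eta$ on $\X$, this gives
\begin{equation}\label{eq:dikin}
 G(u)\succeq400\,\mathrm{Id},\qquad \|\nabla z_t\|_{G(u)^{-1}}\le\frac{z_t(u)+\eta}{20}.
\end{equation}

The next lemma is known when $Q=0$ \cite{vaidya1996,anstreicher2000}. We include a proof that allows the quadratic.
\begin{lemma}\label{lem:volumetric}
The derivative $G'$ of $G$ in a direction $h$ satisfies $\pm G'\preceq2\|h\|_G\,G$. Moreover $G\preceq\nabla^2\Psi\preceq AG$, where $A=1+12d$ in general and $A=13$ if $\Sigma$ is diagonal.
\end{lemma}
\begin{proof}
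Let $\dot\Lambda$ be the linear part of $\Lambda$. After a congruence, $\Lambda(u)$ is the identity and $\dot\Lambda(h)=\operatorname{diag}(\sigma_i)$, with $\sum_i\sigma_i^2\le\|h\|_{G(u)}^2$. For every direction $k$,
\[
 k^\top G(u+\xi h)k=k^\top\nabla^2Q\,k+\sum_{i,j}\beta_{ij}(\xi)\,|\dot\Lambda(k)_{ij}|^2,
 \qquad \beta_{ij}(\xi)=\frac1{(1+\xi\sigma_i)(1+\xi\sigma_j)}.
\]
We have $|\beta_{ij}'(0)|\le2\|h\|_G$ and $0\le\beta_{ij}''(0)\le6\|h\|_G^2$. The first inequality proves the bound on $G'$.

The display writes $G(u+\xi h)$ as a sum of fixed positive semidefinite rank-one matrices with log-convex coefficients. By Cauchy--Binet, its determinant is a nonnegative combination of products of these coefficients. It is therefore log-convex, which gives $\nabla^2\Psi\succeq G$.

The second derivative of $\log\det G$ is at most $\tr(G^{-1}G'')\le6d\|h\|_G^2$. In the diagonal case, $G=\nabla^2Q+\sum_i\gamma_i\gamma_i^\top$ and $G''=6\sum_i\sigma_i^2\gamma_i\gamma_i^\top$, where $\gamma_i=\nabla\log\Lambda_{ii}$. Since $\gamma_i^\top G^{-1}\gamma_i\le1$, the trace is then at most $6\|h\|_G^2$.
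\end{proof}
Put $\delta=\|\nabla\Psi(u)\|_{G(u)^{-1}}$. The lemma and the lower bound in \eqref{eq:sc} imply
\begin{equation}\label{eq:decrement}
 \Psi(u)-\min\Psi\le\sup_{x\ge0}\,[\delta x-x+\log(1+x)]\le\delta^2\qquad\text{if }\delta\le1/2.
\end{equation}

\subsection{The one-round inequality}
The function $\Psi_t$ is strongly convex and tends to infinity at the relative boundary, so it has a unique minimizer $y_t^*$. By \eqref{eq:dikin}, $\|y_t-y_t^*\|\le M^{-3}$, and hence $|z_t(y_t)-z_t(y_t^*)|\le1/(2M)$.

\begin{lemma}\label{lem:step}
On every round, $\min\Psi_{t+1}\ge\min\Psi_t-\log(1+z_t(y_t))-1/M$. Also $\Psi_{t+1}(y_t)\le\min\Psi_{t+1}+1$.
\end{lemma}
\begin{proof}
In the third case of \eqref{eq:surrogate}, $\Psi_{t+1}=\Psi_t-1/4$. Both claims then hold, because $\log(4/3)>1/4$.

In the other two cases write $f_t=\chi(z_t)$. The determinant lemma gives
\begin{equation}\label{eq:increment}
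 \Psi_{t+1}=\Psi_t+f_t+2\log(1+\theta),\qquad
 \theta(u)=\chi''(z_t(u))\,\|\nabla z_t\|_{G_t(u)^{-1}}^2.
\end{equation}
Let $u$ be $y_t$ or $y_t^*$, and put $z=z_t(u)$. In the quadratic case $-\eta\le z\le1/2$. In both cases, direct calculation and \eqref{eq:dikin} give
\[
 \chi(z)\ge-\log(1+z),\qquad \chi'(z)^2\le\chi''(z),\qquad
 \theta(u)\le\frac{\chi''(z)(z+\eta)^2}{400}\le\frac1{400}.
\]
In a direction $h$, each of the two factors of $\theta$ has derivative at most $2\|h\|_{G_{t+1}}$ times its value, in absolute value. For the second factor this follows from Lemma~\ref{lem:volumetric} and $G_t\preceq G_{t+1}$. The first factor is either constant or $(1+z_t)^{-2}$, and in the latter case $|\langle\nabla z_t,h\rangle|/(1+z_t)\le\|h\|_{G_{t+1}}$. Hence $\|\nabla\theta\|_{G_{t+1}^{-1}}\le4\theta$.

Now evaluate at $y_t^*$, where $\nabla\Psi_t=0$. We obtain
\[
 \delta:=\|\nabla\Psi_{t+1}\|_{G_{t+1}^{-1}}\le\sqrt\theta+8\theta\le1.4\sqrt\theta<\tfrac12,
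 \qquad \delta^2\le1.96\,\theta\le2\log(1+\theta).
\]
By \eqref{eq:decrement} and \eqref{eq:increment},
\[
 \min\Psi_{t+1}\ge\Psi_{t+1}(y_t^*)-\delta^2\ge\min\Psi_t-\log(1+z_t(y_t^*)).
\]
Replacing $y_t^*$ by $y_t$ in the logarithm costs at most $1/M$. This proves the first claim. Combining it with \eqref{eq:increment} at $y_t$ gives
\[
 \Psi_{t+1}(y_t)-\min\Psi_{t+1}\le M^{-6}+\bigl[f_t(y_t)+\log(1+z_t(y_t))\bigr]+\frac1{200}+\frac1M.
\]
The bracket is zero in the logarithmic case and at most $1/9$ in the quadratic case, which proves the second claim.
\end{proof}

\subsection{Completion of Proposition~\ref{prop:aux}}
\textbf{Cost in regret.} Fix $u\in\X$ with $E_{[s,e]}(u)\le B$, and put $\tilde u=(1-M^{-3})u+M^{-3}y_s^*$. Then $\Sigma(\tilde u)\succeq M^{-3}\Sigma(y_s^*)$, so
\[
 F_s(\tilde u)\le F_s(y_s^*)+1200mL,\qquad G_s(\tilde u)\preceq M^6G_s(y_s^*).
\]
On $\X$ we have $|\chi'|\le M$ and $\nabla^2f_t\preceq M^4\,\mathrm{Id}$. Hence $f_t(\tilde u)\le f_t(u)+1/M$, and \eqref{eq:dikin} gives $G_{e+1}(\tilde u)\preceq M^7G_s(y_s^*)$. Therefore
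\[
 \min\Psi_{e+1}\le\Psi_{e+1}(\tilde u)\le\min\Psi_s+\sum_{t=s}^ef_t(u)+1200mL+14dL+T/M.
\]
Sum Lemma~\ref{lem:step} over $t\in[s,e]$, and use \eqref{eq:domination} and $2T/M\le1$. This gives \eqref{eq:aux} with $\Gamma_0=(1200m+15d)L$.

\textbf{Cost in computation.} To minimize $\Psi$, repeat the step
\[
 u\leftarrow u+h,\qquad h=-\frac{G(u)^{-1}\nabla\Psi(u)}{2A\max\{\delta,1\}}.
\]
Here $\|h\|_G=\min\{\delta,1\}/(2A)\le1/2$, so the new point is in the relative interior. Lemma~\ref{lem:volumetric} and the upper bound in \eqref{eq:sc} give
\[
 \Psi(u+h)\le\Psi(u)+\langle\nabla\Psi(u),h\rangle+A\|h\|_G^2\le\Psi(u)-\frac{\min\{\delta,1\}^2}{4A}.
\]
By \eqref{eq:decrement}, an optimality gap $g$ shrinks by at least $\min\{g,1/4\}/(4A)$. An initial gap $g_0$ thus falls below $M^{-6}$ within $O(A(g_0+L))$ steps.

To find $y_{t+1}$ we start from $y_t$, where $g_0\le1$ by Lemma~\ref{lem:step}. To find $y_s$ we start from $x^\circ$. Condition \eqref{eq:domain} gives $\Sigma(y_s^*)\preceq\kappa\Sigma(x^\circ)$, so in that case $g_0\le(400m+4d)\log\kappa$. Each step is linear algebra on $\Sigma$, one quadratic, and at most $8BdL$ stored rounds. The time and memory are therefore polynomial in $d,m,B,L$.

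On the simplex, $A=13$ and $y_s^*=x^\circ$ by symmetry, so each round needs $O(L)$ steps. A step computes $G$ and $\nabla\log\det G=-2\sum_i(\gamma_i^\top G^{-1}\gamma_i)\gamma_i$ from $O(BdL)$ vectors, in $O(Bd^3L)$ operations. The stored vectors occupy $O(Bd^2L)$ numbers. This completes the proof.

\end{document}
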